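# LOG-CONVEXITY IS THE LIMIT OF TRACTABLE RESOURCE ALLOCATION: A DICHOTOMY FOR AXIOMATIC INTERFERENCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We classify weighted quality-of-service (QoS) optimization over the transmit powers in networks with arbitrary path gains. The receiver type is any monotone, scale-invariant function $J$. The QoS is any continuous, strictly increasing function $g$ of the inverse SINR. The problem is known to be convex if $J$ is log-convex and $g(e^x)$ is convex. We show that, under individual power constraints, every other pair $(J,g)$ makes the problem NP-hard even to approximate within some constant, and makes the QoS region of some network non-convex. The hardness extends to a total power constraint and equal weights if the utility is a concave, sublinear function of the SINR. For proportional fairness and receivers given by a subtraction-free formula, there are exactly three levels of approximability, unless P = NP.

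## 1. INTRODUCTION

The axiomatic model of Yates [1] describes power control without fixing the receiver. Boche, Schubert, Stańczak and Wiczanowski [2] used such a model to optimize a weighted sum of QoS values. They obtained a convex problem under two further assumptions: the interference functions are log-convex in the logarithmic powers, and $g(e^x)$ is convex. The first assumption, studied further in [3], excludes the usual adaptive receivers, which were a main motivation for the axioms. Boche, Naik and Alpcan [4] showed that assumptions of this kind are necessary for a convex formulation in the logarithmic powers.

This leaves open whether some other receiver or QoS function is tractable for a different reason. Such reasons exist for related problems. For example, power minimization with optimal beamformers can be solved efficiently. NP-hardness has been established case by case, such as for the sum rate [5] and for several utilities in the MISO interference channel [6]; see the survey [7].

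In this paper we settle the question for all receivers and all QoS functions at once. Under individual power constraints, the two assumptions of [2] are exactly the boundary between polynomial time and NP-hardness. No smoothness is needed, and the violation may be arbitrarily small.

Related dichotomies are known for valued constraint satisfaction on finite domains [8], and a maximal tractable class is known for piecewise linear homogeneous costs [9]. We borrow from that theory the use of partial minimization and heavily weighted terms to build gadgets. Its theorems do not apply here, since the costs are arbitrary continuous functions and each user contributes only one of them. All proofs are given after the conclusions.

Regarding notation, inequalities and exponentials of vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $N$ is the binary length of the input.

**Interference Model.** A receiver has $n$ branches, such as antennas or base stations. Branch $i$ sees interference-plus-noise power $y_i$.

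**Definition 1.** A function $J:(0,\infty)^n\to(0,\infty)$ is called a *receiver* if the following hold.

- A1: $J(\mu\mathbf y)=\mu J(\mathbf y)$ for $\mu>0$.
- A2: $J(\mathbf y)\ge J(\mathbf y')$ if $\mathbf y\ge\mathbf y'$.
- A3: $J(\mathbf 1)=1$.

A3 is only a normalization. Put $\varphi(\mathbf x)=\log J(e^{\mathbf x})$. By A1 and A2, $\varphi$ is 1-Lipschitz in the maximum norm. We call $J$ *log-convex* if $\varphi$ is convex.

A *$J$-network* has $K$ users with powers $\mathbf p>0$ and interference functions

$$\mathcal I_k(\mathbf p)=J(\mathbf G_k\mathbf p+\boldsymbol\nu_k),\qquad \mathrm{SINR}_k=p_k/\mathcal I_k(\mathbf p).\tag{1}$$

The gains $\mathbf G_k\in\mathbb Q^{n\times K}$, $\mathbf G_k\ge0$, and the noise powers $\boldsymbol\nu_k\in\mathbb Q^n$, $\boldsymbol\nu_k>0$, are arbitrary. If all branches of a user are identical, its interference is linear in the powers and the noise. We call such a user *linear*.

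Worst-case reception, $\max(y_1,y_2)$, is log-convex. Branch selection, $\min(y_1,y_2)$, is not. Neither is optimal combining,

$$J(y_1,y_2)=2/(y_1^{-1}+y_2^{-1}).\tag{2}$$

## 2. QoS ACHIEVABLE REGION

Let $g:(0,\infty)\to\mathbb R$ be continuous and strictly increasing. User $k$ has the QoS value $g(1/\mathrm{SINR}_k)$, and smaller values are better. We write

$$h(x)=g(e^x),\qquad u(\gamma)=-g(1/\gamma),$$

so $u$ is the utility as a function of the SINR.

**Definition 2.** $(J,g)$ is a *convex pair* if both $\varphi$ and $h$ are convex.

Under individual constraints $p_k\le P_k$, the achievable region is

$$\mathcal Q=\{\mathbf Q\in\mathbb R^K:\ \exists\,\mathbf p \text{ with } 0<p_k\le P_k,\ g(\mathcal I_k(\mathbf p)/p_k)\le Q_k\ \ \forall k\}.$$

**Theorem 1.** *The region $\mathcal Q$ is convex for every $J$-network and all individual power constraints if and only if $(J,g)$ is a convex pair.*

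Sufficiency is essentially contained in [2]. Necessity concerns the region itself, so it does not depend on how the powers are parametrized. In particular, no choice of $g$ compensates for a receiver that is not log-convex.

## 3. COMPLEXITY OF WEIGHTED QoS OPTIMIZATION

Fix $J$ and $g$. The input consists of a $J$-network, rational weights $\alpha_k>0$ and rational power constraints. The problem is

$$\inf_{\mathbf p>0}\ \frac{\sum_k\alpha_k\, g(\mathcal I_k(\mathbf p)/p_k)}{\sum_k\alpha_k}\tag{3}$$

subject to either $p_k\le P_k$ for all $k$, or $\sum_kp_k\le P_{\max}$.

The first result adds a running time bound to the convexity shown in [2].

**Theorem 2.** *Let $(J,g)$ be a convex pair. Suppose that $J$ and $g$ can be evaluated at rational points to accuracy $2^{-b}$ in time polynomial in $b$ and the length of the argument. Then, under either constraint, an $\epsilon$-optimal solution of (3) can be found in time polynomial in $N$ and $\log(1/\epsilon)$.*

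The main result is the converse. For the total power constraint we use the condition of diminishing returns,

$$u\text{ is concave and } u(\gamma)/\gamma\to0\ \text{ as }\gamma\to\infty.\tag{4}$$

It holds for rate, mean square error and $\log\mathrm{SINR}$, and whenever $h$ is convex.

**Theorem 3.** *Let $(J,g)$ be any pair that is not convex. Then there is an $\epsilon_0>0$ with the following properties.*

1. *Under individual power constraints, it is NP-hard to approximate the value of (3) within additive error $\epsilon_0$. If $u$ is concave, this holds with equal weights.*
2. *If (4) holds, the same is true under a total power constraint, with equal weights.*

*In the hard instances there is no self-interference, and each user hears a bounded number of others. All gains, noise powers, weights and individual limits belong to a finite set depending only on $(J,g)$.*

Thus, for efficiently computable $J$ and $g$ and individual constraints, (3) is either solvable to any accuracy or has no polynomial-time approximation scheme, unless P = NP.

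Condition (4) cannot simply be dropped from the second statement. If $u(\gamma)=\gamma$ and there is no self-interference, the weighted utility is at most $\sum_k\alpha_kp_k/J(\boldsymbol\nu_k)$. The optimum is then approached by giving all power to one user.

**Corollary 1.** *Consider interference networks with single-antenna transmitters, individual power constraints and a separate two-antenna MMSE receiver for each user. For every continuous, strictly increasing $g$, the weighted QoS problem is NP-hard to approximate within some constant, and some such network has a non-convex QoS region.*

The proof of Theorem 3 rests on symmetry breaking. Every violation of convexity is turned into a small symmetric network with two mirror-image optima, which stores one bit. For a violation in $J$, the difficulty is that the bad direction may involve many branches in arbitrary proportions. Linear users can hold differences of logarithmic powers fixed, but offer no direct way to enforce such proportions. Lemma 3 removes this obstacle.

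## 4. APPROXIMABILITY OF PROPORTIONAL FAIRNESS

For $g=\log$, problem (3) maximizes the weighted geometric mean of the SINRs. Here the hard case can be subdivided.

Call $J$ *subtraction-free* if it is given by a formula built from the $y_i$ and positive rational constants by sums, products, quotients, rational powers, minima and maxima. Replacing all constants by 1 and all sums by maxima gives a function $J_\infty$. This is the usual tropical, or degrees-of-freedom, limit. It is a receiver, and it is log-convex if $J$ is.

**Theorem 4.** *Let $J$ be subtraction-free. Under either power constraint, exactly one of the following applies to the maximization of the weighted geometric mean of the SINRs.*

1. *$J$ is log-convex. A factor $1+\epsilon$ is achievable in time polynomial in $N$ and $\log(1/\epsilon)$.*
2. *$J_\infty$ is log-convex but $J$ is not. Some constant factor is achievable in polynomial time, and some smaller constant factor above 1 is NP-hard.*
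3. *$J_\infty$ is not log-convex. For every $\epsilon>0$, the factor $2^{N^{1-\epsilon}}$ is NP-hard.*

*The hardness statements hold with equal weights.*

A receiver that can halve either one of two interference terms, $J=\frac13\min(y_1+2y_2,\,2y_1+y_2)$, belongs to case 2. Branch selection and (2) can suppress a term completely, and belong to case 3.

## 5. CONCLUSIONS

Under individual power constraints, the same two conditions characterize the convexity of all QoS regions and, for efficiently computable pairs and unless P = NP, the tractability of weighted QoS optimization. These are worst-case statements over all gains. Efficient global methods for any other pair must therefore use restrictions on the network. The classification under a total power constraint for utilities violating (4), and the best constant in case 2 of Theorem 4, are left open.

## Proofs

Both constraints are treated through the penalized cost

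$$\mathcal C(\mathbf p)=\sum_k\big[\alpha_k\,g(\mathcal I_k(\mathbf p)/p_k)+\pi(p_k/P_k)\big].$$

In the *limited model*, $\pi(t)=0$ for $t\le1$ and $\pi(t)=\infty$ otherwise. In the *priced model*, $\pi(t)=t$, and (4) is assumed. In both models, a user's term can be multiplied by any positive rational by changing $\alpha_k$ and $P_k$. A large $P_k$ makes the penalty negligible on bounded sets.

Throughout, $\Gamma$ is a 3-regular graph with vertex set $V$ and maximum cut size $\mathrm{mc}(\Gamma)$. Constants do not depend on $\Gamma$. By [10], there is an $\eta_0>0$ such that estimating $\mathrm{mc}(\Gamma)$ within $\eta_0|V|$ is NP-hard.

A *switch* consists of a closed set $X\subseteq\mathbb R^2$ and functions $W,U_1,\dots,U_q$ on $X$ and $E$ on $X^2$ with the following properties.

- $W$ is lower semicontinuous, takes values in $\mathbb R\cup\{\infty\}$, is finite somewhere and has compact sublevel sets.
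- The $U_i$ and $E$ are continuous and bounded below.
- The sets $Z_0=\arg\min_X W$ and $Z_i=\arg\min_{Z_{i-1}}U_i$ end in a set $Z_q$ of exactly two points.
- On $Z_q^2$, $E$ has one value on unequal pairs, and a value larger by some $\Delta>0$ on equal pairs.

**Lemma 1.** *Given a switch and $\epsilon>0$, there are positive integers $M_0,\dots,M_q$ and a constant $c$ such that, for every $\Gamma$, the function*

$$\Phi_\Gamma(\mathbf z)=\sum_{v\in V}\Big(M_0W+\sum_iM_iU_i\Big)(z_v)+\sum_{\text{edges }vw}E(z_v,z_w)$$

*has minimum $c|V|-\Delta\,\mathrm{mc}(\Gamma)$ on $Z_q^V$, and is at least this value minus $\epsilon|V|$ on $X^V$.*

*Proof.* On $Z_q^V$ the vertex terms are constant, and there are $3|V|/2$ edges. This gives the first claim.

For the second, let $W'$ be a function like $W$ on a closed set $X'$, with set of minimizers $Z'$. Let $\Psi$ be a sum of one term per vertex and one per edge, given by fixed continuous functions that are bounded below. We claim that, for a large constant $M$,

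$$M\sum_v\big(W'(z_v)-\min W'\big)+\Psi(\mathbf z)\ \ge\ \min_{Z'^V}\Psi-\epsilon|V|.$$

Move each $z_v$ to a nearest point of the compact set $Z'$. By uniform continuity there is a $\theta>0$ such that a term of $\Psi$ changes by at most $\epsilon/3$ if all its arguments are within $\theta$ of $Z'$. Every other term increases by at most a constant $C$. A point at distance at least $\theta$ from $Z'$ occurs in four terms. It also has $W'\ge\min W'+\theta'$ for a constant $\theta'>0$. Hence $M\ge4C/\theta'$ proves the claim.

Apply the claim to $(X',W')=(Z_{q-1},U_q),\dots,(Z_0,U_1),(X,W)$ in this order. At each step, include the previously added terms in $\Psi$ and use $\epsilon/(q+1)$ in place of $\epsilon$. ■

**Lemma 2.** *Let $h$ be non-convex. In either model there is a switch in which $W(p_1,p_2)$ is the cost of a symmetric network of two linear users, with no minimizer on the diagonal $p_1=p_2$. Each $U_i$ and $E$ is the minimal cost of at most two further linear users, which are heard by nobody.*

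*Proof.* Being continuous, $h$ is not midpoint convex. Hence there are a rational $b>0$ and $\rho\in(0,1)$ with $g(b\rho)+g(b/\rho)<2g(b)$. On $X=[0,\infty)^2$ let

$$W=g\Big(\frac{\nu+bp_2}{p_1}\Big)+g\Big(\frac{\nu+bp_1}{p_2}\Big)+\pi(p_1)+\pi(p_2),$$

where $g(\infty)=\sup g$. This function is lower semicontinuous. Its sublevel sets are compact; in the priced model this follows from $W\ge\sum_i[p_i-u(p_i/\nu)]$ and (4).

On the diagonal, $W\ge2g(b)$. At $(t,\rho t)$ we have $W<2g(b)$ if first $t$ and then the rational $\nu>0$ are chosen small. Thus $Z_0$ is compact, symmetric and disjoint from the diagonal.

An unheard user with interference $I$ and $\alpha=P=1$ has minimal cost

$$\hat g(I)=\min_{p\ge0}\,[g(I/p)+\pi(p)].$$

In both models, $\hat g$ is continuous, nondecreasing, not affine, and strictly increasing near 0. In the limited model $\hat g=g$, and an affine $g$ would make $h$ convex. In the priced model $\hat g(I)=\min_{\gamma\ge0}[I\gamma-u(\gamma)]$ is finite and concave, and a minimizing $\gamma$ is a supergradient. This $\gamma$ tends to infinity as $I\to0$, because $u$ is strictly increasing. The stated properties follow.

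Take $U_1=\hat g(\nu_1+b_1(p_1+p_2))$ with small rationals $\nu_1,b_1>0$. Then $Z_1$ consists of the points of $Z_0$ whose sum $S=p_1+p_2$ is least. For rationals $\nu',b'>0$ define

$$E_0(z,z')=\hat g(\nu'+b'(p_1+p_1'))+\hat g(\nu'+b'(p_2+p_2')).$$

Let $\bar z$ be $z$ with its coordinates exchanged. For $z\in Z_1$, put $d=|p_1-p_2|\in(0,S]$ and $y=\nu'+b'S$. Then

$$E_0(z,z)-E_0(z,\bar z)=\hat g(y+b'd)+\hat g(y-b'd)-2\hat g(y)=:\delta(d).$$

For any given $d$, the parameters can be chosen so that $\delta(d)\ne0$. Otherwise, by continuity, $\hat g(y+t)+\hat g(y-t)=2\hat g(y)$ whenever $0<t<yd/S$, and $\hat g$ would be affine.

In the limited model, every point of $Z_0$ has $\max(p_1,p_2)=1$, since scaling both powers up lowers $W$. So $Z_1$ has two points, and we take $q=1$.

In the priced model, $\delta$ is even and concave with $\delta(0)=0$. Choose the parameters so that $\delta<0$ at the least value of $d$ on $Z_1$. From there on $\delta$ is strictly decreasing. Hence $U_2(z)=E_0(z,z)$ selects the two points of $Z_1$ with the largest $d$, and we take $q=2$.

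Finally, choose the parameters again so that $\delta\ne0$ at the two selected points. Put $E=E_0$ if $\delta>0$, and $E(z,z')=E_0(z,\bar z')$ if $\delta<0$. This gives $\Delta=|\delta|$. ■

For violations in $J$ we first work with logarithmic powers. Let $\omega(r)$ be either $\log\cosh(r/2)$ or $|r|/2$. Both functions are even, convex and strictly increasing in $|r|$. They satisfy $\omega(0)=0$ and $|r|/2-\log2\le\omega(r)\le|r|/2$.

A *program* in real variables $s_1,s_2,\dots$ is the sum of a constant, a rational linear form, and positive rational multiples of terms

$$\varphi(s_{i_1}+a_1,\dots,s_{i_n}+a_n),\qquad\omega(s_i-s_j+a),\qquad\omega(s_i).$$

The offsets $a,a_l$ come from a prescribed dense subgroup of $\mathbb R$.

**Lemma 3.** *Let $\varphi$ be non-convex. There is a program $\tilde W(s_1,s_2,\mathbf x,\mathbf x')$, symmetric term by term under $(s_1,\mathbf x)\leftrightarrow(s_2,\mathbf x')$, such that $W=\min_{\mathbf x,\mathbf x'}\tilde W$ has no minimizer with $s_1=s_2$. Together with*

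$$U_1=\omega(s_1-s_2),\qquad E(z,z')=\omega(s_1-s_2')+\omega(s_2-s_1'),$$

*it forms a switch on $X=\mathbb R^2$.*

*Proof.* We first reduce the non-convexity to one variable. Choose a minimal set $D$ of coordinates such that $\varphi$ is non-convex in these coordinates for some fixed values of the others. Renumber so that $D=\{1,\dots,|D|\}$.

Midpoint convexity fails for this restriction. So there are $\mathbf a\in\mathbb R^n$ and $(\tau,\mathbf x_0)\in\mathbb R\times\mathbb R^{|D|-1}$ such that $f(t,\mathbf x)=\varphi(\mathbf a+(t,\mathbf x,\mathbf 0))$ satisfies

$$f(\tau,\mathbf x_0)+f(-\tau,-\mathbf x_0)<2f(0,\mathbf 0).$$

By minimality of $D$, the function $f(0,\cdot)$ is convex. Let $\boldsymbol\ell$ be a subgradient at $\mathbf 0$, and put

$$H(t,\mathbf x)=f(t,\mathbf x)-\boldsymbol\ell^T\mathbf x+\eta\sum_i\omega(x_i).$$

If $|D|=1$, the vector $\mathbf x$ is absent. Write $f_0=f(0,\mathbf 0)$. For a small rational $\eta>0$,

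$$H(\tau,\mathbf x_0)+H(-\tau,-\mathbf x_0)<2f_0,\qquad H(t,\mathbf x)\ge f_0-|t|+\eta\sum_i\omega(x_i).$$

Perturb the entries of $\mathbf a$ and $\boldsymbol\ell$ by at most $\xi\le\eta/4$, so that $\mathbf a$ consists of allowed offsets and $\boldsymbol\ell$ is rational. This changes $H$ by at most $\xi+2\xi\sum_i(\omega(x_i)+\log2)$. The lower bound therefore persists, with $\eta/2$ in place of $\eta$ and an error $O(\xi)$. For small $\xi$, the function $F(t)=\min_{\mathbf x}H(t,\mathbf x)$ is thus finite and 1-Lipschitz, and

$$F(\tau)+F(-\tau)<2F(0).\tag{5}$$

Next we symmetrize. For an offset $R>0$ let

$$\Omega(r)=\omega(R+r)+\omega(R-r)-2\omega(R).$$

Then $\Omega(0)=0$ and $\Omega(r)\ge|r|-\text{const}$. Also $\Omega(\tau)\to0$ as $R\to\infty$. Let $\psi(s)=\omega(s)-s/4$, which tends to infinity with $|s|$. With $r=s_1-s_2$ and a rational $\eta'>0$, define

$$\tilde W=H(r,\mathbf x-s_2\mathbf 1)+H(-r,\mathbf x'-s_1\mathbf 1)+3\Omega(r)+\eta'[\psi(s_1)+\psi(s_2)].$$

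This is a program, because A1 gives $f(r,\mathbf x-s_2\mathbf 1)=\varphi(\mathbf a+(s_1,\mathbf x,s_2\mathbf 1))-s_2$. Minimizing over $\mathbf x,\mathbf x'$ yields

$$W=F(r)+F(-r)+3\Omega(r)+\eta'[\psi(s_1)+\psi(s_2)].$$

This function is continuous and has compact sublevel sets. By (5), for large $R$ and small $\eta'$ its value at $(\tau,0)$ is below its minimum on the diagonal.

For fixed $r$, the function $s\mapsto\psi(s+r)+\psi(s)$ has a unique minimizer. Indeed, it is either strictly convex, or piecewise linear with slopes among $-\frac32,-\frac12,\frac12$. So a point of $Z_0$ is determined by its value $r\ne0$. Hence $U_1$ selects exactly two mirror-image points, with $r=\pm r_0$. The function $E$ vanishes on unequal pairs and equals $2\omega(r_0)>0$ on equal pairs. ■

The next lemma realizes programs by networks. Its idea is that a long chain of users makes any convex $h$ act like a linear function.

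**Lemma 4.** *Let $h$ be convex, with right derivative $\kappa=h'_+(0)>0$. Let $\Phi$ be a program with $\omega(r)=\log\cosh(r/2)$ whose offsets are logarithms of rationals. Let $T,\epsilon>0$. In either model there are a constant $c$ and a $J$-network, with a distinguished user $i$ for each variable $s_i$, such that:*

1. *$\mathcal C(\mathbf p)\ge c+\kappa\Phi(\mathbf s)$ for all $\mathbf p>0$, where $s_i=\log p_i$.*
2. *Every $\mathbf s$ with $\|\mathbf s\|_\infty\le T$ extends to a power vector for which this inequality is tight up to $\epsilon$ per chain.*

*The network consists of one chain per term and two per variable. Each chain depends only on its own coefficient and offsets, and on $T$ and $\epsilon$.*

*Proof.* We have

$$\omega(s_i-s_j+a)=\log(e^ap_i+p_j)-\tfrac12(s_i+s_j+a)-\log2,$$

and a similar identity holds for $\omega(s_i)$. Write the total linear coefficient of each $s_i$ as a difference of two positive rationals. Up to a constant, $\Phi$ is then a sum of terms $\beta\log Y$ and of exactly one term $-\beta\log p_i$ per variable, all with $\beta>0$. Each $Y$ is one of

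$$J(e^{a_1}p_{i_1},\dots,e^{a_n}p_{i_n}),\qquad e^ap_i+p_j,\qquad p_i+1,\qquad p_i.$$

For each term take a chain of $m$ users of weight $\beta$, with powers $q_1,\dots,q_m$. Apart from a small noise on every branch, their interferences are $bY,q_1,\dots,q_{m-1}$, where $b>0$ is rational.

For a term $-\beta\log p_i$, put $Y=1$ and let the last user be the distinguished user $i$. For a term $\beta\log Y$, the last user is new and has $P=1$. All users other than these new last users get a large $P$.

Since $h(x)\ge h(0)+\kappa x$ and noise only increases the cost, the weighted QoS of a chain is at least

$$\beta mh(0)+\beta\kappa\,(\log b+\log Y-\log q_m).\tag{6}$$

For a new last user, $\pi(q_m)-\beta\kappa\log q_m$ has a finite minimum, attained at $q^*=1$ in the limited model and at $q^*=\beta\kappa$ in the priced model. All other penalties are nonnegative. Summing over the chains proves the first statement.

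For the second, set $q_m=q^*$ or $q_m=e^{s_i}$, as appropriate. Choose $b$ so large that $t=\log(bY/q_m)\ge0$ whenever $\|\mathbf s\|_\infty\le T$. Put $q_j=bYe^{-jt/m}$. Without noise, the weighted QoS of the chain is $\beta mh(t/m)$. This exceeds (6) by

$$\beta m\,[h(t/m)-h(0)-\kappa t/m],$$

which tends to 0 as $m\to\infty$, uniformly for bounded $t\ge0$. Fix a large $m$. The powers now lie in a compact subset of $(0,\infty)$, so small enough noise and large enough $P$ add arbitrarily little. ■

**Thm. 1.** Let $(J,g)$ be a convex pair. The function $\varphi$ is convex and nondecreasing, and the logarithm of each entry of $\mathbf G_ke^{\mathbf s}+\boldsymbol\nu_k$ is convex in $\mathbf s$. So $h(\log\mathcal I_k(e^{\mathbf s})-s_k)$ is convex, and $\mathcal Q$ is the projection of a convex set.

Suppose the pair is not convex. Then the limited model contains a network that is invariant under an involution of its users, with a vector $\mathbf p^\circ>0$ that costs less than every invariant power vector. If $h$ is non-convex, take the two-user network of Lemma 2 and $\mathbf p^\circ=(t,\rho t)$. Otherwise, apply Lemma 4 to the program $\tilde W$ of Lemma 3, with large $T$, small $\epsilon$ and identical chains for mirror-image terms. Invariant vectors have $s_1=s_2$, and the minimum of $W$ on the diagonal exceeds its global minimum.

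Let $\mathbf Q$ be the midpoint of the QoS vector of $\mathbf p^\circ$ and its mirror image. If $\mathcal Q$ were convex, some $\mathbf p$ would achieve $\mathbf Q$, and so would the mirror image of $\mathbf p$. By A2, their componentwise minimum would achieve $\mathbf Q$ as well. This vector is invariant, and its cost is at most $\sum_k\alpha_kQ_k=\mathcal C(\mathbf p^\circ)$. This is a contradiction. ■

**Thm. 2.** As just shown, the objective is convex in $\mathbf s=\log\mathbf p$. We need to confine the search to a box of polynomial size.

Write $x_k=\log(\mathcal I_k/p_k)$. Because of the noise, $x_k\ge-\mathrm{poly}(N)$ at every feasible point. A minimizer $\mathbf p^*$ exists, since $h(x)\to\infty$ as $x\to\infty$. Let $\mathbf p^0$ be the vector of individual limits, or the equal split of $P_{\max}$. Comparison with $\mathbf p^0$ gives $h(x_k^*)\le B$ for some $B=2^{\mathrm{poly}(N)}$.

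For $\theta\le\frac12$ let $\mathbf p'=(1-\theta)\mathbf p^*+\theta\mathbf p^0$. By A1 and A2,

$$x_k'\le x_k^*+\theta\,2^{\mathrm{poly}(N)},\qquad x_k'\le\Lambda:=\mathrm{poly}(N)+\log(1/\theta).$$

If $h(\Lambda+1)\le B$, the slopes of $h$ on $(-\infty,\Lambda]$ are at most $B-h(0)$. Then $\mathbf p'$ is $\epsilon/2$-optimal for $\theta=\epsilon2^{-\mathrm{poly}(N)}$. If instead $h(\Lambda+1)>B$, then $x_k^*\le\Lambda+1$ for all $k$.

In both cases some $\epsilon/2$-optimal point has $\|\mathbf s\|_\infty\le\mathrm{poly}(N,\log(1/\epsilon))$. On such a box the objective can be evaluated in polynomial time, and the logarithm of its Lipschitz constant is polynomially bounded. A convex function given by an evaluation oracle can be minimized to any accuracy, in oracle-polynomial time, over a centered convex body given by a weak membership oracle [11, Ch. 4]. This proves the claim. ■

**Thm. 3.** We first construct, in either model and for each $\epsilon>0$, networks with $O(|V|)$ users that satisfy

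$$\begin{aligned}\mathcal C(\mathbf p)&\ge c|V|-\Delta\,\mathrm{mc}(\Gamma)-\epsilon|V|&&\text{for all }\mathbf p>0,\\ \mathcal C(\mathbf p^*)&\le c|V|-\Delta\,\mathrm{mc}(\Gamma)+\epsilon|V|&&\text{for some }\mathbf p^*>0.\end{aligned}\tag{7}$$

Here $\Delta>0$ is independent of $\epsilon$, and $\sum_kp_k^*/P_k=O(|V|)$.

If $h$ is non-convex, apply Lemma 1 to the switch of Lemma 2. The function $\Phi_\Gamma$ is the cost of a network in which the unheard users have been optimized. Take $\mathbf p^*$ from a minimizer on $Z_q^V$, and replace any zero powers by small positive ones.

If $h$ is convex, then $\varphi$ is not. Apply Lemma 1 to the switch of Lemma 3, and reinstate the variables $\mathbf x,\mathbf x'$ at every vertex. The result is a program with $O(|V|)$ terms. A minimizer on $Z_q^V$, with optimal $\mathbf x,\mathbf x'$, lies in a box of constant radius. Lemma 4 gives (7), with $\Delta$ multiplied by $\kappa$.

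In both cases, all vertices receive identical gadgets, and so do all edges. Hence the networks can be built in polynomial time from finitely many rational constants. They have bounded degree and no self-interference. After multiplying $\mathcal C$ by a common denominator, the weights are integers.

*Equal weights.* Let $u$ be concave. Replace user $k$ by $\alpha_k$ copies of weight 1. Each copy has the interference function of user $k$, and is heard with $1/\alpha_k$ times the original gains. Each copy gets the parameter $P_k$ in the limited model and $\alpha_kP_k$ in the priced model.

Replacing the powers of the copies by their mean changes no interference. By Jensen's inequality it does not increase the cost. Thus (7) is preserved.

*Total power.* Start from the priced model with equal weights, and rescale the powers so that all $P_k=1$. Let $d>0$ be the left derivative of $u$ at 1, and choose a rational $\nu\le d$ close to $d$. Add $B$ users of weight 1 that see only the noise $\nu$ and are heard by nobody. Drop the prices and set $P_{\max}=B\nu$.

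If the original users spend the power $\sigma<P_{\max}$, the least cost of the new users is

$$-B\,u\big(1-\sigma/(B\nu)\big)\ \ge\ -Bu(1)+\sigma,$$

by concavity. For $\sigma=\sum_kp_k^*=O(|V|)$, the two sides differ by at most $\epsilon|V|$, provided that $\nu$ is close enough to $d$ and $B$ is a large enough constant multiple of $|V|$. So the new users reproduce the prices. Hence (7) holds under the total power constraint, with a new $c$ and with $2\epsilon$ in place of $\epsilon$.

*Conclusion.* Fix $\epsilon=\Delta\eta_0/10$. The total weight is $A|V|$ for a constant $A$. An estimate of (3) within $\epsilon_0=\epsilon/A$, together with fixed rational approximations of $c$ and $\Delta$, determines $\mathrm{mc}(\Gamma)$ within $\eta_0|V|$. ■

**Cor. 1.** Take the receiver (2). The function $\varphi(x,0)=\log2-\log(1+e^{-x})$ is strictly concave, so we may use $D=\{1\}$ in Lemma 3. Every nonlinear user in the constructions then hears one interferer on its first branch and a different one on its second.

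Give this user the channel $(1,1)^T/\sqrt2$, and give the two interferers channels along the two coordinate axes. Its MMSE SINR is then $p\,(y_1^{-1}+y_2^{-1})/2=p/J(\mathbf y)$. A linear user is realized by placing all channels at its receiver along one axis. Thus the networks in the proofs of Theorems 1 and 3 are two-antenna MMSE networks. ■

**Thm. 4.** Put $\varphi_\infty(\mathbf x)=\log J_\infty(e^{\mathbf x})$. Induction on the formula shows that $|\varphi-\varphi_\infty|\le C_0$ for a constant $C_0$, and that $\varphi_\infty(\lambda\mathbf x)=\lambda\varphi_\infty(\mathbf x)$ for $\lambda>0$. Hence

$$\varphi_\infty(\mathbf x)=\lim_{\lambda\to\infty}\varphi(\lambda\mathbf x)/\lambda.$$

So $J_\infty$ is a receiver, and it is log-convex if $J$ is. The three cases are therefore exclusive and exhaustive.

Case 1 is Theorem 2. In case 2, solving the problem with $J_\infty$ in place of $J$ achieves the factor $e^{2C_0+\epsilon}$. The hardness follows from Theorem 3.

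In case 3, apply Lemmas 3 and 1 to $\varphi_\infty$ and $\omega(r)=|r|/2$, with rational offsets and $\epsilon=\Delta\eta_0/10$. This gives programs $\Phi^\infty_\Gamma$. Let $L$ be a multiple of the common denominator of the offsets, and let $\lambda=L\log2$.

Replace $\varphi_\infty$ by $\varphi$ and $|r|/2$ by $\log\cosh(r/2)$. Multiply all offsets and the additive constant by $\lambda$. The new offsets are logarithms of rationals with $O(L)$ bits. The resulting program $\Phi^L_\Gamma$ satisfies

$$|\Phi^L_\Gamma(\lambda\mathbf s)-\lambda\Phi^\infty_\Gamma(\mathbf s)|\le C|V|\quad\text{for all }\mathbf s,$$

with $C$ independent of $L$.

Now apply the construction of Lemma 4 with $T=O(L)$. Since $h(x)=x$, we may take $m=b=1$. Noise powers $2^{-O(L)}$ and parameters $P_k=2^{O(L)}$ keep the error below a constant per chain. The weights, and the bound on $\sum_kp_k^*/P_k$, do not depend on $L$. The steps for equal weights and total power therefore apply as before.

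The optimal unnormalized cost is

$$\lambda\big(c|V|-\Delta\,\mathrm{mc}(\Gamma)\big)\pm(\lambda\epsilon+O(1))|V|,$$

and the total weight is $O(|V|)$. For large $L$ it is thus NP-hard to approximate the mean logarithmic SINR within $c'L$, for a constant $c'>0$.

Choose $L=\Theta(|V|^t)$ for a fixed integer $t\ge1$. Then $N=O(|V|^2+|V|L)=O(|V|^{t+1})$, so $L$ is at least a constant multiple of $N^{t/(t+1)}$. Since $t$ is arbitrary, the claim follows. ■
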